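# NEARLY INSTANCE-OPTIMAL CORESETS FOR CLUSTERING SEGMENTS VIA A SUM OF SENSITIVITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far any given set of segments or points can be compressed for clustering with $k$ weighted centers. Up to a factor of $(\log(nk)/\epsilon)^{O(1)}$, the size of the smallest coreset is the sum of the input's total sensitivities for $0,1,\dots,k-1$ centers, where no single point counts for more than one. This holds for every input and in every dimension. A coreset of this size can be computed in time polynomial in $n,k,d$ and $1/\epsilon$, and it serves all log-Lipschitz M-estimators at once. Earlier guarantees were exponential in $k$ regardless of the input. As applications, a convex body has a coreset of size polynomial in $k$ and polylogarithmic in $d$. For motion vectors on a pixel grid of diameter $\Delta$, the worst-case size for the squared loss is $\exp\big((2+o(1))\sqrt{\ln k\ln\Delta}\big)$ over a wide range of $k$.

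## 1 INTRODUCTION

This work asks for the smallest coreset of the input at hand, in a clustering problem where worst-case bounds say little about most inputs.

### 1.1 SEGMENT CLUSTERING

Anonymous (2024) proposed tracking objects in video by clustering segments; see also Denisov et al. (2025). Each of $k$ centers carries a multiplicative weight. A point pays a function of its smallest weighted distance to a center, and a segment pays the integral over its points. Their coreset for $n$ segments has size $(k+1)^{O(k)}\log^2 n$ for fixed error and dimension. The first factor, inherited from Feldman & Schulman (2012), also appears in the running time.

An exponential dependence on $k$ is unavoidable in the worst case, even for points on a line (Har-Peled, 2006). Yet Anonymous (2024) showed that a single segment needs only $\mathrm{poly}(k)$ points, and attributed this to the even spacing of the data. So the optimal size varies between polynomial and exponential, and it was not known which property of the input decides it.

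### 1.2 MOTION VECTORS

The segments in the application are the motion vectors of a video encoder, whose endpoints lie on a bounded grid. They need not be evenly spaced, and they cannot use the enormous range of scales found in the exponential examples. Neither known extreme describes them.

### 1.3 OUR APPROACH

**Problem 1 (Smallest coreset).** Given $n$ segments in $\mathbb R^d$, an integer $k$ and an error $\epsilon$, compute in polynomial time a coreset whose size is close to the smallest possible *for these segments*.

We solve Problem 1 within a factor of $(\log(nk)/\epsilon)^{O(1)}$. Let $T_j$ be the total sensitivity of the input for $j$ weighted centers. For segments of positive length we prove that the optimal size is, up to this factor,
$$T_0+T_1+\dots+T_{k-1}.$$
The proof has three parts.

1. After an inversion about a point, computing its sensitivity becomes an ordinary clustering problem, which $k$-means++ approximates.
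2. The sum is a lower bound for every coreset, even one that has a factor-2 error and uses points outside the input.
3. The sum is an upper bound. Standard sensitivity sampling multiplies the total sensitivity by a dimension of at least $k$. We avoid this factor by splitting the input into blocks and charging each block only for the centers that matter inside it.

### 1.4 CORESETS

**Why a sum?** Informally, $T_j$ counts the regions that $j$ centers can isolate. A query that isolates a region with $j$ centers has $k-j$ centers left. A spare center of huge weight, placed on a coreset point, erases that point and leaves the integral unchanged. Each such region therefore needs about $k-j$ points. Since $T_j$ is non-decreasing, $\max_j (k-j)T_j$ equals $\sum_{j<k}T_j$ up to a logarithmic factor. Our upper bound shows that this is essentially the only obstruction.

**Coreset for motion vectors.** On a grid of diameter $\Delta$ the factor $(k+1)^{O(k)}$ drops to $\mathrm{poly}(k)\exp(O(\sqrt{\log k\log\Delta}))$. Section 3 gives the sharp constant in the exponent.

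**Coreset for convex shapes.** For losses that grow at most like an $r$-th power, Anonymous (2024) bounded the sensitivity of a convex body by $(20k)^{d(r+1)}$. Section 4 shows that its total sensitivity is $O(k^r)$ in every dimension, and gives a coreset of size about $k^{r+1}$. This exponent is optimal.

## 2 THEORETICAL RESULTS

### 2.1 NOTATION AND DEFINITIONS

**Notations.** We fix $r\ge1$, and hidden constants depend only on $r$ unless stated otherwise. Throughout, $\epsilon\in(0,1/10]$, $\log=\log_2$, and $\|\cdot\|$ is the Euclidean norm. Running times count operations on real numbers.

An *input* is a probability measure $\mu$ on $\mathbb R^d$ with bounded support. A segment is an affine map $\ell:[0,1]\to\mathbb R^d$. We identify $n$ segments with the average of their uniform distributions. Segments of length zero are allowed, so point sets are included.

**Definition 2.1 (loss).** A *loss function* is a non-decreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ that is *$r$-log-Lipschitz*, meaning $\varphi(ct)\le c^r\varphi(t)$ for $c\ge1$. A *query* is a set $C\subset\mathbb R^d$ of centers with weights $w:C\to(0,\infty)$. We identify it with the function
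$$h(y)=\min_{c\in C}w(c)\|y-c\|.$$
Its loss is $\int\varphi(h)\,d\mu$.

**Definition 2.2 (coreset).** A finite set $S$ with weights $\omega\ge0$ is an *$(\epsilon,k)$-coreset* of $\mu$ if, for every loss function and every query with $1\le|C|\le k$,
$$\Big|\sum_{s\in S}\omega(s)\varphi(h(s))-\int\varphi(h)\,d\mu\Big|\le\epsilon\int\varphi(h)\,d\mu .$$

**Definition 2.3 (optimal size).** Let $\mathrm{opt}_k(\mu)$ be the least size of a non-negatively weighted subset of $\mathbb R^d$ whose loss is between half and twice that of $\mu$, for all such queries and the single function $\varphi(t)=t^r$.

This benchmark asks much less than Definition 2.2. It also bounds from below the size of a coreset for any single $\varphi$ such that $\varphi(t)/t^r$ has a positive finite limit at $0$, as one sees by scaling the query weights to zero. For $r=2$ this covers the Huber, Cauchy and Tukey losses.

**Definition 2.4 (sum of sensitivities).** For $x\in\mathbb R^d$ and a finite, possibly empty, $C\subset\mathbb R^d\setminus\{x\}$, let
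$$g_{x,C}(y)=\min\Big\{1,\ \min_{c\in C}\frac{\|y-c\|}{\|x-c\|}\Big\},\qquad \eta_j(x)=\inf_{|C|\le j}\int g_{x,C}^r\,d\mu,\qquad \sigma_j(x)=\frac1{\eta_j(x)} .$$
Put $q=\sigma_0+\dots+\sigma_{k-1}$ and
$$H_k(\mu)=\inf_{Z\subset\mathbb R^d\text{ finite}}\Big(|Z|+\int_{\mathbb R^d\setminus Z}q\,d\mu\Big).$$

We have $1=\sigma_0\le\sigma_1\le\cdots$. Each $\eta_j$ is upper semicontinuous, hence measurable. By Lemma B.1, $\sigma_j$ is the sensitivity of Langberg & Schulman (2010) for $j$ centers and all loss functions. If $\mu$ has no atoms, then $H_k=\sum_{j<k}T_j$ with $T_j=\int\sigma_j\,d\mu$. If $\mu$ has finite support, then $H_k=\sum_x\min\{1,\mu(x)q(x)\}$.

We use the following known results.

**Theorem 2.5.** *Let $X\subset\mathbb R^d$ be finite.*

*(i) (Mendel & Naor, 2007, Theorem 3.2 and the proof of Lemma 2.1.) There are $1\le D=O(\log(2|X|))$ and a random ultrametric $u$ on $X$, samplable in expected polynomial time, with $u(x,y)\ge\|x-y\|$ for all $x,y$. Each $x$ is* good *with probability at least $1/2$, meaning that $u(x,y)\le D\|x-y\|$ for all $y\in X$. After rounding up, the non-zero values of $u$ are powers of two.*

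*(ii) (Narayanan & Nelson, 2019.) There is a map $\pi:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(\epsilon^{-2}\log(2|X|))$ such that $\|x-c\|\le\|\pi(x)-\pi(c)\|\le(1+\epsilon)\|x-c\|$ for all $x\in X$ and $c\in\mathbb R^d$.*

*(iii) (Arthur & Vassilvitskii, 2007.) Give the points of $X$ positive masses. Choose a first center with probability proportional to mass, and each further center with probability proportional to mass times the $r$-th power of the distance to the chosen centers. After $j$ centers, the expected sum of these products is at most $O(\log(2j))$ times its minimum over all sets of $j$ centers in $\mathbb R^d$.*

### 2.2 ALGORITHMS

Algorithms 1 and 2 take a measure $\mu$ on a finite set $P$ in which every point has mass at least $1/N$. Put $L=\lceil\log(8Nk/\epsilon)\rceil$. Let $\xi$ be a sufficiently large constant times $\log(2k)$.

**Algorithm 1:** SENSITIVITIES$(P,\mu,k)$; see Lemma 2.6.

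1. For every $x\in P$, repeat the following $2L$ times. Start with $C=\emptyset$. For $j=0,\dots,k-1$, record $\int g_{x,C}^r\,d\mu$, and then add to $C$ a point $y\in P\setminus\{x\}$ drawn with probability proportional to $\mu(y)g_{x,C}(y)^r$. If all these numbers vanish, add nothing.
2. Let $\hat\eta_j(x)$ be the least value recorded for $x$ at step $j$.
3. Return $\hat q(x)=\xi\sum_{j<k}1/\hat\eta_j(x)$ for every $x\in P$.

See Appendix B for the proof of the next lemma.

**Lemma 2.6.** *With probability at least $0.99$, we have $q\le\hat q\le\xi q$ on $P$.*

**Overview of Algorithm 2.** The algorithm first picks a skeleton $R\subset P$ that is dense where the sensitivities are large. It then groups the other points into blocks according to the part of the skeleton that surrounds them. A few skeleton points, called portals, summarize that part. The sampling probability of a point has one term for its sensitivities and one for the portals of its block.

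**Algorithm 2:** POINT-CORESET$(P,\mu,k,\epsilon)$; see Theorem 2.7.

1. Compute $\hat q$ by Algorithm 1. Put $\nu(x)=\min\{1,\mu(x)\hat q(x)\}$ and $a=1/(32L^2)$.
2. Let $\rho(x)$ be the least radius at which the closed ball of $P$ about $x$ has $\nu$-mass at least $a$. Scan $P$ by non-decreasing $\rho$, and put $x$ in $R$ if its ball is disjoint from the balls of the points already in $R$. Write $\delta(y)=\min_{s\in R}\|y-s\|$ for $y\in\mathbb R^d$.
3. Draw $2L$ independent ultrametrics on $P$ by Theorem 2.5(i). Assign each $y\in P\setminus R$ to an ultrametric $u$ for which it is good, and fail if there is none. With $K=3D/\epsilon$, let $v=\{s\in R:u(y,s)\le K\delta(y)\}$. The points with the same pair $(u,v)$ form a *block*.
4. For a block $B$ with pair $(u,v)$, split $v$ into maximal $u$-balls of $u$-diameter at most $(\epsilon/K)\operatorname{diam}_u v$. Choose one *portal* in each, and let $n_B$ be their number. For $y\in B$, put $\tau(y)=\mu\{z\in B:\delta(z)\ge\delta(y)\}$.
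5. With $\Lambda=L^{3r+5}\epsilon^{-2r-4}$, set $p=1$ on $R$ and
$$p(y)=\min\Big\{1,\ \Lambda\mu(y)\Big(\hat q(y)+\frac{n_B}{\tau(y)}\Big)\Big\}\qquad(y\in B).$$
6. Keep each $y$ independently with probability $p(y)$, with weight $\omega(y)=\mu(y)/p(y)$. Return the kept points.

See Appendix D for the proof of the next theorem.

**Theorem 2.7.** *With probability at least $0.87$, Algorithm 2 returns an $(O(\epsilon),k)$-coreset of size $O(H_k(\mu)L^{3r+11}\epsilon^{-2r-4})$.*

**Algorithm 3:** CORESET$(\ell_1,\dots,\ell_n,k,\epsilon)$; see Theorem 2.8.

1. Divide $\epsilon$ by a sufficiently large constant.
2. Cut each segment into $m=\lceil4k(16k)^r/\epsilon\rceil$ equal pieces. Draw a uniform point from each piece and give it mass $1/(nm)$.
3. Return the output of Algorithm 2 on these points, with $N=nm$.

Our main result is proved in Appendices C and E.

**Theorem 2.8.** *Let $\mu$ be any set of $n$ segments in $\mathbb R^d$, and let $k\ge1$. Then Claims (i)–(iii) hold.*

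*(i) $\mathrm{opt}_k(\mu)=\Omega\big(H_k(\mu)/\log^{2r+2}(2nk)\big)$.*

*(ii) With probability at least $3/4$, Algorithm 3 returns an $(\epsilon,k)$-coreset of $\mu$ of size*
$$O\big(H_k(\mu)\,\epsilon^{-2r-4}\log^{3r+11}(nk/\epsilon)\big)\ \le\ \mathrm{opt}_k(\mu)\cdot O\big(\epsilon^{-2r-4}\log^{5r+13}(nk/\epsilon)\big).$$

*(iii) Its expected running time is polynomial in $n,k,d$ and $1/\epsilon$.*

**Generalization to multi-dimensional shapes.** Segments are used only to reach a finite point set. The following version is also proved in Appendix E.

**Theorem 2.9.** *Let $\mu$ be any input with $\sigma_k\le U$ on its support. Then $\mathrm{opt}_k(\mu)=\Omega(H_k(\mu)/\log^{2r+2}(2Uk))$. Given $U$ and independent samples from $\mu$, one can compute, with probability at least $3/4$ and in expected time $\mathrm{poly}(U,k,d,1/\epsilon)$, an $(\epsilon,k)$-coreset of size $O(H_k(\mu)\epsilon^{-2r-4}\log^{3r+11}(Ukd/\epsilon))$.*

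## 3 APPLICATION: MOTION VECTORS

Theorem 2.8 reduces questions about coreset size to estimates of $H_k$. We first estimate it on a grid; see Appendix F for the proof.

**Theorem 3.1.** *(i) If $\mu$ consists of $n$ segments with endpoints in $\mathbb Z^d$, whose union has diameter at most $\Delta\ge1$, then*
$$H_k(\mu)=O\Big(k^{r+2}\log(2nk)\,\exp\sqrt{2r\ln(2k)\ln(2\Delta)}\Big).$$

*(ii) Fix $d$ and $\epsilon$, and let $k,\Delta\to\infty$ with $\ln\ln\Delta=o(\ln k)$ and $\ln k=o(\ln\Delta)$. Over all such sets of distinct segments, the largest size of a smallest $(\epsilon,k)$-coreset is*
$$\exp\Big((1+o(1))\sqrt{2r\ln k\ln\Delta}\Big).$$
*The same holds for the largest value of $\mathrm{opt}_k$.*

Thus, for every fixed $\gamma>0$, motion vectors have coresets of size $k^{O(1+1/\gamma)}\Delta^\gamma$, up to factors polynomial in $\log n$ and $1/\epsilon$. On the other hand, no bound of the form $\mathrm{poly}(k,\log\Delta)$ is possible.

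## 4 APPLICATION: CONVEX SHAPES

See Appendix G for the proof of the next theorem.

**Theorem 4.1.** *(i) Let $\mu$ be uniform on a compact convex set in $\mathbb R^d$. Then $\int\sigma_k\,d\mu=O(k^r)$, and $\mu$ has an $(\epsilon,k)$-coreset of size $O(k^{r+1}\epsilon^{-2r-4}\log^{3r+11}(kd/\epsilon))$.*

*(ii) Suppose that the support of $\mu$ has diameter $1$. Suppose also that, for some $\alpha>0$, every ball of radius $t\le1$ centered in the support has mass between $t^\alpha/c_1$ and $c_1t^\alpha$. Then $H_k(\mu)=\Theta(k^{1+r/\alpha})$, with constants depending on $r,\alpha,c_1$.*

For one segment $\alpha=1$, so the optimal exponent of $k$ is $r+1$. The construction of Anonymous (2024) has exponent $r+2$. For a cube of fixed dimension $\alpha$ the optimal exponent is $1+r/\alpha$, so it decreases as the dimension grows.

## 5 DISCUSSION

**Weighted centers.** Feldman et al. (2006) introduced coresets for weighted centers. Har-Peled (2006) gave upper and lower bounds on a line, and Feldman & Schulman (2012) treated general point sets and M-estimators. These are worst-case results. Theorem 2.8 bounds each input from both sides. For constant $k$, the bound of Feldman & Schulman has a smaller power of $\log n$ than ours.

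**Continuous integrals.** The problem and the discretize-then-compress design of Algorithm 3 come from Anonymous (2024) and Denisov et al. (2025). Lemma B.2 improves their sensitivity bound for a segment by a factor of $k$.

**Sensitivity sampling.** Total sensitivity times a combinatorial dimension is, up to logarithms and powers of $\epsilon$, a general upper bound on coreset size (Langberg & Schulman, 2010; Feldman & Langberg, 2011; Braverman et al., 2016). It is not a lower bound for general families of functions. Prabhu et al. (2026) approximate the sensitivities of ordinary $k$-means through a constrained clustering problem. Algorithm 1 is similar in spirit, with inversion supplying the reduction for weighted centers.

**Beyond the worst case.** For unweighted centers, Bansal et al. (2024) and Chakraborty et al. (2026) obtain smaller coresets under stability or distributional assumptions. We know of no earlier characterization for weighted centers that holds on every input.

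**Borrowed techniques.** Besides Theorem 2.5, we use the greedy choice of disjoint balls of Mettu & Plaxton (2003). Sampling around a skeleton follows Chen (2009), and the count of portals is a net-tree argument as in Har-Peled & Mendel (2006). Terminal embeddings were used for dimension-free coresets by Huang & Vishnoi (2020), among others. The hard instance in Appendix F is a Cantor-type set, in the spirit of the exponential lower bound.

# APPENDIX

## A FUTURE WORK AND CONCLUSION

One efficiently approximable quantity governs coreset size for weighted centers. It follows that, on every input, preserving all M-estimators within $1\pm\epsilon$ costs only $(\log(nk)/\epsilon)^{O(1)}$ times as much as preserving one power loss within a factor of two.

The results are theoretical. We have not optimized the exponents, and the running time is polynomial rather than linear. A near-linear algorithm and the exact dependence on $\epsilon$ for each input remain open.

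## B BOUNDING THE SENSITIVITY, AND ANALYSIS OF ALGORITHM 1

The triangle inequality gives
$$\|y-c\|<t\|x-c\|\ \text{ and }\ t\le\tfrac12\quad\Longrightarrow\quad\|x-c\|\le2\|x-y\|.\tag{1}$$
A loss function is continuous on $(0,\infty)$, so $\varphi(s)=\lambda([0,s))$ for a measure $\lambda$ on $[0,\infty)$. Hence
$$\int\varphi(h)\,d\mu=\int\mu\{h>t\}\,d\lambda(t).\tag{2}$$

**Lemma B.1.** *Let $h$ have at most $j$ centers, with $h=\infty$ if it has none. For every finite $t$ with $0<t\le h(x)$,*
$$\varphi(t)\,\eta_j(x)\le\int\varphi(\min\{t,h\})\,d\mu .$$

*Proof.* Every center has $w(c)\ge t/\|x-c\|$, so $\min\{t,h\}\ge t\,g_{x,C}$. Moreover $\varphi(tg)\ge g^r\varphi(t)$ for $g\in[0,1]$. □

Conversely, $g_{x,C}^r=\varphi(h)$ for $\varphi(t)=\min\{1,t^r\}$ and $w(c)=1/\|x-c\|$. This justifies calling $\sigma_j$ the sensitivity.

**Lemma B.2.** *Put $\beta=2(16k)^r$. If the distance from $x$ to a segment $\ell$ is at most the length of $\ell$, and $|C|\le k$, then $\int_0^1g_{x,C}(\ell(z))^r\,dz\ge1/\beta$. In particular, $\sigma_k\le n\beta$ on any set of $n$ segments.*

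*Proof.* Let $l$ be the length. If $l=0$, the integral is $1$. Otherwise every point of $\ell$ is within $2l$ of $x$. Put $t=1/(16k)$. By (1), a ball $\{y:\|y-c\|<t\|x-c\|\}$ that meets $\ell$ has radius at most $4tl$, so it covers at most a fraction $8t$ of $\ell$. Thus $g_{x,C}\ge t$ on at least half of $\ell$. □

*Proof of Lemma 2.6.* Fix $x$. The inversion $y^*=(y-x)/\|y-x\|^2$ maps $\mathbb R^d\setminus\{x\}$ onto $\mathbb R^d\setminus\{0\}$, and
$$\|y^*-c^*\|=\frac{\|y-c\|}{\|y-x\|\,\|c-x\|},\qquad\|y^*\|=\frac1{\|y-x\|}.$$
Therefore
$$\int g_{x,C}^r\,d\mu=\mu(x)+\sum_{y\ne x}\mu(y)\|y-x\|^r\operatorname{dist}\big(y^*,C^*\cup\{0\}\big)^r .$$
The sum is an ordinary clustering cost for the points $y^*$ with masses $\mu(y)\|y-x\|^r$, with one center fixed at the origin. Algorithm 1 runs the process of Theorem 2.5(iii), started at the origin.

Add the origin as an input point and let its mass tend to infinity. It is chosen first with probability tending to one, while the optimum for $j+1$ centers stays at most $\eta_j(x)-\mu(x)$. Hence the value recorded at step $j$ has expectation at most $\xi\eta_j(x)/2$. It is always at least $\eta_j(x)$. By Markov's inequality and a union bound, $\eta_j\le\hat\eta_j\le\xi\eta_j$ on $P$ for all $j<k$, except with probability $Nk2^{-2L}\le0.01$. □

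## C LOWER BOUND FOR EVERY INPUT

Let $(S,\omega)$ be as in Definition 2.3. Let $D$ be given by Theorem 2.5(i) for $S$, and put $\gamma=1/(4D)$ and $\theta=\gamma/(80D)$.

**Lemma C.1.** *For $0\le j<k$ and $\eta>0$,*
$$\mu\{y\notin S:\eta_j(y)<\eta\}\le\frac{32\,\theta^{-r}|S|}{k-j}\,\eta .$$

*Proof.* Put $J=k-1-j$.

**Spare centers.** Let $h$ have at most $j$ centers, let $t>0$, and let $Y\subset S$ with $|Y|\le J$. Add a center $c$ of weight $t/\|c\|$ with $\|c\|\to\infty$. Also add the points of $Y$ as centers, with weights tending to infinity. These queries have at most $k$ centers. By bounded convergence, the function $F=\min\{t,h\}^r\,\mathbf 1_{\mathbb R^d\setminus Y}$ satisfies
$$\tfrac12\int F\,d\mu\le\sum_{s\in S}\omega(s)F(s)\le2\int F\,d\mu.\tag{3}$$
If $|S|\le J$, then $h=\infty$ and $Y=S$ give $\mu(\mathbb R^d\setminus S)=0$, and we are done. So assume $|S|>J$. It suffices to bound the mass of
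$$A=\{y:\eta_j(y)<\eta,\ \operatorname{dist}(y,S)\ge\zeta\}$$
for every $\zeta>0$.

**Anchors.** In this proof, let $\rho(y)$ be the distance from $y$ to its $(J+1)$-st nearest point of $S$. It is $1$-Lipschitz and at least $\zeta$ on $A$.

Repeatedly choose an *anchor* $x$ among the remaining points of $A$, with $\rho(x)$ at most twice the infimum of $\rho$ over them. Remove every $y$ whose closed ball of radius $\rho(y)$ meets the closed ball of radius $\rho(x)$ about $x$. The balls of the anchors are disjoint and each contains at least $J+1$ points of $S$. So there are at most $|S|/(J+1)$ anchors, and each $y\in A$ has an anchor within $3\rho(y)$.

**Cells.** Let $s(y)$ be the point of $S$ nearest to $y$, with ties broken by a fixed order. By averaging, there is an ultrametric $u$ on $S$ for which $A'=\{y\in A:s(y)\text{ is good}\}$ has mass at least $\mu(A)/2$. Call a maximal $u$-ball with at most $J$ points a *cell*. Cells are disjoint. Put
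$$S(y)=\{s\in S:\|s-y\|\le\gamma\rho(y)\}.$$

Suppose $y\in A'$ and $S(y)\ne\emptyset$, so that $s(y)\in S(y)$. The $u$-ball of radius $2D\gamma\rho(y)=\rho(y)/2$ about $s(y)$ contains $S(y)$. Its points are within $3\rho(y)/4$ of $y$, so there are at most $J$ of them. Thus $S(y)$ lies in a cell $\Pi(y)$.

The $u$-ball of radius $2D\rho(y)$ about $s(y)$ has more than $J$ points, and so it contains $\Pi(y)$. Hence $\Pi(y)$ has diameter at most $2D\rho(y)$. If $\Pi(y')=\Pi(y)$, then
$$\|y-y'\|\le\gamma\rho(y)+2D\rho(y)+\gamma\big(\rho(y)+\|y-y'\|\big).$$
This gives $\|y-y'\|\le4D\rho(y)$ and $\rho(y')\le5D\rho(y)$. Assign each cell of the form $\Pi(y')$ to the anchor of one such $y'$. That anchor is within $20D\rho(y)$ of every $y$ with the same cell.

**Pieces.** For each anchor, merge its cells into groups of at most $J$ points until no further merge is possible. All but one of its groups have at least $(J+1)/2$ points. Each group $Y$ defines a *piece* $X=\{y\in A':\emptyset\ne S(y)\subset Y\}$. Each anchor gets one more piece, with $Y=\emptyset$, consisting of its points $y\in A'$ with $S(y)=\emptyset$.

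There are at most $4|S|/(J+1)$ pieces, and they cover $A'$. A piece $X$ with anchor $x$ satisfies
$$|Y|\le J,\qquad S(y)\subset Y\ \text{ and }\ \|y-x\|\le20D\rho(y)\quad\text{for all }y\in X.$$

**Mass of a piece.** Choose $C$ with $|C|\le j$ and $\int g_{x,C}^r\,d\mu<\eta$. Form $C'$ by deleting every $c$ for which some $y\in X$ has $\|y-c\|<\theta\|x-c\|$. If a point $s\in S$ also has $\|s-c\|<\theta\|x-c\|$, then by (1),
$$\|s-y\|<2\theta\|x-c\|\le80D\theta\rho(y)=\gamma\rho(y),$$
so $s\in Y$. Consequently $F=\min\{\theta,g_{x,C'}\}^r\,\mathbf 1_{\mathbb R^d\setminus Y}$ is at most $g_{x,C}^r$ on $S$. It equals $\theta^r$ on $X$. Applying (3) twice,
$$\theta^r\mu(X)\le2\sum_s\omega(s)F(s)\le2\sum_s\omega(s)g_{x,C}(s)^r\le4\eta .$$
Sum over the pieces and use $\mu(A)\le2\mu(A')$. □

**Theorem C.2.** *If $\sigma_k\le U$ on the support of $\mu$, then $\mathrm{opt}_k(\mu)=\Omega(H_k(\mu)/\log^{2r+2}(2Uk))$.*

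*Proof.* Since $H_k\le kU$, we may assume $|S|\le kU$. Put $M_j=32\theta^{-r}|S|/(k-j)$. Lemma C.1 says that $\mu\{y\notin S:\sigma_j(y)>t\}\le M_j/t$ for all $t>0$. Letting $t\uparrow1$ gives $\mu(\mathbb R^d\setminus S)\le M_j$. Integrating over $t\in[0,U]$ then gives
$$\int_{\mathbb R^d\setminus S}\sigma_j\,d\mu\le M_j(1+\ln U).$$
Taking $Z=S$ in Definition 2.4,
$$H_k\le|S|+32\theta^{-r}|S|(1+\ln k)(1+\ln U).$$
Finally, $1/\theta=O(\log^2(2Uk))$. □

## D ANALYSIS OF ALGORITHM 2

Assume that the conclusion of Lemma 2.6 holds and that Step 3 does not fail. This has probability at least $0.98$.

Since $\nu\ge\mu$, the radii in Step 2 exist. The chosen balls are disjoint, so $|R|\le\nu(P)/a$, and $\nu(P)\le\xi H_k$. The scanning order gives $\delta(y)\le2\rho(y)$ on $P$. A set of $\nu$-mass less than $a$ contains no point with $\nu=1$. Hence, for $y\in P$,
$$X\subset\{z\in P:\|z-y\|<\delta(y)/2\}\quad\Longrightarrow\quad\int_Xq\,d\mu<a.\tag{4}$$

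Consider a loss function $\varphi$ and a query $h$ with at most $k$ centers, and put $f=\varphi(h)$. If $f$ vanishes on $P$, there is nothing to approximate. Otherwise scale $\varphi$ so that $\int f\,d\mu=1$. Then $f\le N$ on $P$, so we may replace $\varphi$ by the loss function $\min\{\varphi,N\}$. We use this normalization throughout the section.

### D.1 SMOOTHING A QUERY

Define
$$h^+(y)=\min_{c\in C}w(c)\big(\|y-c\|+\delta(c)\big),\qquad I=\int\varphi(h^+)\,d\mu .$$
The next lemma says that no query gains much from detail finer than the skeleton.

**Lemma D.1.** $I=O(L^{2r})$.

*Proof.* Put $\theta=1/(8D^2)$ and $\tilde h(y)=\min_cw(c)\max\{\|y-c\|,\theta\delta(c)\}$. Then $h^+\le2\tilde h/\theta$. Let
$$Z=\{y\in P:\varphi(\tilde h(y))>2f(y)\},\qquad E=\int_Z\varphi(\tilde h)\,d\mu .$$
It suffices to prove $E\le2$, since then $I\le4(2/\theta)^r$. Suppose $E>2$.

**One level.** Values of $\varphi(\tilde h)$ in $(1,N]$ contribute at least $E/2$ to $E$. So the set $Z'\subset Z$ on which $\varphi(\tilde h)$ lies in some interval $(2^l,2^{l+1}]$ contributes at least $E/(2L)$. Let $t=\min_{Z'}\tilde h$. On $Z'$ we have $f<2^l<\varphi(t)$, and hence $h<t\le\tilde h$.

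Choose an ultrametric $u$ on $P$ for which the set $X$ of good points of $Z'$ has at least half the mass of $Z'$. Then $\varphi(t)\mu(X)\ge E/(8L)$.

For $y\in X$, the set $C(y)=\{c:w(c)\|y-c\|<t\}$ is non-empty. Since $\tilde h(y)\ge t$, every $c\in C(y)$ satisfies
$$w(c)\theta\delta(c)\ge t,\qquad\|y-c\|<\theta\delta(c),\qquad0<\delta(c)\le2\delta(y).\tag{5}$$

**Classes.** For $y\in X$ put $\delta_u(y)=\min_{s\in R}u(y,s)$, which lies in $[\delta(y),D\delta(y)]$. The relation $u(y,y')<\delta_u(y)/(2D)$ forces $\delta_u(y')=\delta_u(y)$, because $u$ is an ultrametric. It is therefore an equivalence relation on $X$. Each class $X_i$ satisfies the hypothesis of (4) about any of its points.

If $C(y)$ meets $C(y')$, then (5) gives $u(y,y')<4D\theta\delta(y)\le\delta_u(y)/(2D)$. So the non-empty sets $C_i=\bigcup_{y\in X_i}C(y)$ are disjoint, and there are at most $k$ classes.

For each point of $P$ fix a center attaining $h$. Let $b_i$ be the integral of $\varphi(\tilde h)$ over the points of $Z$ whose center is in $C_i$, and let $e_i=\varphi(t)\mu(X_i)$. Then $\sum b_i\le E$ and $\sum e_i\ge E/(8L)$. Discard the classes with $b_i>16Le_i$. The remaining classes satisfy $\sum e_i\ge E/(16L)$. Number them so that $e_1\le e_2\le\cdots$.

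**Deleting centers.** Let $h_i$ be the query without $C_1\cup\dots\cup C_i$. It has at most $k-i$ centers, and $h_i\ge t$ on $X_i$. The first inequality in (5) shows that $\min\{t,h_i\}\le\tilde h$ everywhere. Also $h_i=h$ at every point whose center survives. Hence
$$\int\varphi(\min\{t,h_i\})\,d\mu\le2+b_1+\dots+b_i\le2+16L\,ie_i .$$
Apply Lemma B.1 on $X_i$ for each of the $i$ indices $j=k-i,\dots,k-1$. Together with (4), this gives
$$a>\int_{X_i}q\,d\mu\ge\frac{ie_i}{2+16L\,ie_i}.$$
As $16La\le1/2$, we get $e_i<4a/i$. Thus $E/(16L)<4a(1+\ln k)\le4aL$. So $E<64aL^2=2$, a contradiction. □

### D.2 BLOCKS AND PORTALS

For a block $B$ with pair $(u,v)$, fix a point $o_B\in v$. Call $c\in\mathbb R^d$ *active* for $B$ if some $y\in B$ has
$$\|y-c\|\le\delta(y)/\epsilon\qquad\text{and}\qquad\delta(c)>\epsilon\delta(y).$$
Put $K'=2K/\epsilon=O(L/\epsilon^2)$ and $\kappa=1+5\epsilon$.

**Lemma D.2.** *(i) $\sum_Bn_B=O(L^2|R|)$.*

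*(ii) A point $c$ is active for $O(L^2)$ blocks, and $\|c-o_B\|\le K'\delta(c)$ for each of them.*

*(iii) If $c$ is not active for $B$ and $y\in B$, then some portal $s$ of $B$ satisfies $\|y-s\|+\|s-c\|\le\kappa\|y-c\|$.*

*Proof.* Let $y\in B$. The set $v$ is the ball of $(R,u)$ of radius $K\delta(y)$ about any of its points. Since $y$ is good, $v$ contains all points of $R$ within $3\delta(y)/\epsilon$ of $y$. Moreover $\|y-o_B\|\le K\delta(y)$, and every point of $v$ is within $\epsilon\delta(y)$ of a portal.

(i) Fix $u$. The balls of $(R,u)$ form a tree with fewer than $2|R|$ nodes, and diameters at least double from child to parent. A singleton $v$ has one portal. If $v$ is not a singleton and $v'$ is one of its parts in Step 4, then the parent $v''$ of $v'$ is contained in $v$, and
$$\operatorname{diam}_uv''\le\operatorname{diam}_uv<(K/\epsilon)\operatorname{diam}_uv''.$$
So each $v'$ is a part of $O(L)$ sets $v$. Sum over $v'$ and over the $2L$ ultrametrics.

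(ii) Let $y$ witness that $c$ is active. Then $\epsilon\delta(y)<\delta(c)\le2\delta(y)/\epsilon$. The point $s(c)\in R$ nearest to $c$ is within $3\delta(y)/\epsilon$ of $y$, so it lies in $v$. Thus $v$ is a $u$-ball about $s(c)$ whose radius is in $[K\epsilon\delta(c)/2,\,K\delta(c)/\epsilon]$. There are $O(L)$ such balls for each $u$. Also $\|c-o_B\|\le2K\delta(y)\le K'\delta(c)$.

(iii) If $\|y-c\|>\delta(y)/\epsilon$, take a portal within $2\delta(y)$ of $y$. The detour through it adds at most $4\delta(y)\le4\epsilon\|y-c\|$. Otherwise $\delta(c)\le\epsilon\delta(y)$ and $s(c)\in v$, so some portal is within $2\epsilon\delta(y)$ of $c$. The detour adds at most $4\epsilon\delta(y)$, while $\|y-c\|\ge(1-\epsilon)\delta(y)$. □

Let $m_B$ be the number of centers of $h$ that are active for $B$. Put $\omega'(y)=\omega(y)$ if $p(y)<1$, and $\omega'(y)=0$ otherwise. The non-zero values of $\omega'$ lie in $[1/N,1]$.

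**Lemma D.3.** $\displaystyle\sum_B(n_B+m_B)\max_{y\in B}f(y)\omega'(y)=O\big(L^{3r+2}\epsilon^{-2r}/\Lambda\big)$.

*Proof.* We use $n_B+m_B\le2n_B+\max\{m_B-1,0\}$ and bound the two terms separately.

**Portals.** Let $y,z\in B$ with $\delta(z)\ge\delta(y)$. For every center $c$,
$$\|y-z\|\le2K\delta(z)\le2K(\|z-c\|+\delta(c)).$$
So $h(y)\le3Kh^+(z)$, and $f(y)\tau(y)\le(3K)^r\int_B\varphi(h^+)\,d\mu$. Since $\omega'(y)\le\tau(y)/(\Lambda n_B)$,
$$\sum_Bn_B\max_Bf\omega'\le(3K)^rI/\Lambda.\tag{6}$$

**Active centers.** Join two centers if they are active for a common block, and take a maximal matching, with $M$ edges. Each block has at most one unmatched active center. By Lemma D.2(ii),
$$\sum_B\max\{m_B-1,0\}=O(L^2M).\tag{7}$$

We show that each matched pair saves a center. Fix $y\in P$ with $t=h(y)>0$, and assume $M\ge1$. For each matched pair $c,c'$ with $w(c)\le w(c')$ and common block $B$, do the following.

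- If $w(c)\delta(c)\ge t/(2K')$, delete $c$.
- Otherwise, replace both centers by $o_B$, with weight $w(c)$.

The new query $h'$ has at most $k-M$ centers. In the second case $w(c)\|y-o_B\|\ge t-w(c)K'\delta(c)\ge t/2$. Hence $h'(y)\ge t/2$.

We also have $\min\{t/2,h'\}\le K'h^+$ at every point $z$. Indeed, let $e$ be a center attaining $h^+(z)$. If $e$ survives, the inequality is clear. If $e$ was deleted, then $h^+(z)\ge t/(2K')$. If $e$ was replaced, then
$$w(c)\|z-o_B\|\le w(e)\big(\|z-e\|+K'\delta(e)\big)\le K'h^+(z).$$

Lemma B.1 now gives $f(y)\le2^r\varphi(t/2)\le(2K')^r\sigma_{k-M}(y)I$. Since $M\sigma_{k-M}\le q$ and $\omega'\le1/(\Lambda q)$,
$$M\max_Pf\omega'\le(2K')^rI/\Lambda.\tag{8}$$
This is trivially true for $M=0$ as well. Combine (6)–(8) with Lemma D.1. □

### D.3 SAMPLING INSIDE A BLOCK

Let $S$ be the sample, and write $\omega(E)=\sum_{y\in E\cap S}\omega(y)$.

**Lemma D.4.** *With probability at least $0.99$, simultaneously for all loss functions, queries and blocks,*
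$$\Big|\sum_{y\in B\cap S}\omega(y)f(y)-\int_Bf\,d\mu\Big|\le O(\epsilon)\int_Bf\,d\mu+O(L^3\epsilon^{-3})(n_B+m_B)\max_Bf\omega'.$$

*Proof.* Let $\pi$ be the map of Theorem 2.5(ii) for $P$. Let $\mathcal F_{B,m}$ consist of the sets obtained from $B$ by removing at most one closed ball about each portal, and at most $m$ preimages under $\pi$ of closed balls in $\mathbb R^{d'}$. Balls about a fixed point cut out at most $N+1$ subsets of $P$. Balls in $\mathbb R^{d'}$ have VC-dimension $d'+1$, so their preimages cut out at most $(N+1)^{d'+1}$ subsets. Hence
$$\log|\mathcal F_{B,m}|=O\big((n_B+m)L^2/\epsilon^2\big).$$

For a fixed set $E$, the random terms of $\omega(E)$ are at most $W=\max_E\omega'$, and their total variance is at most $W\mu(E)$. (A maximum over the empty set is zero.) By Bernstein's inequality, $|\omega(E)-\mu(E)|\le\epsilon\mu(E)+2Wz/\epsilon$ with probability at least $1-2e^{-z}$. There are at most $N$ blocks. So with probability at least $0.99$, for all $B$, all $m\le k$ and all $E\in\mathcal F_{B,m}$,
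$$|\omega(E)-\mu(E)|\le\epsilon\mu(E)+\Gamma_{B,m}\max_E\omega',\qquad\Gamma_{B,m}=O\big((n_B+m)L^2/\epsilon^3\big).\tag{9}$$

Assume (9), fix a query, and put $E_t=\{y\in B:h(y)>t\}$. We claim that for every $t\ge0$ some $E\in\mathcal F_{B,m_B}$ satisfies $E_{\kappa t}\subset E\subset E_t$. To build it, remove the following sets from $B$.

- For each active center $c$, remove $\{y:w(c)\|\pi(y)-\pi(c)\|\le(1+\epsilon)t\}$.
- For each inactive center $c$ and each $y\in B$ with $w(c)\|y-c\|\le t$, remove the ball of radius $\|y-s\|$ about the portal $s$ of Lemma D.2(iii). Only the largest ball at each portal matters.

Every point with $h\le t$ is removed, and every removed point has $h\le\kappa t$. This proves the claim.

With $W_t=\max_{E_t}\omega'$ and $\Gamma=\Gamma_{B,m_B}$, inequality (9) gives
$$\omega(E_{\kappa t})\le(1+\epsilon)\mu(E_t)+\Gamma W_t,\qquad\omega(E_t)\ge(1-\epsilon)\mu(E_{\kappa t})-\Gamma W_t .$$
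Integrate both against $d\lambda(t)$ as in (2), and use $\varphi(h/\kappa)\ge\kappa^{-r}f$. It remains to bound $\int W_t\,d\lambda(t)$.

Split the points of $B$ with $\omega'>0$ into at most $L$ classes, in each of which $\omega'$ varies by a factor of at most two. If $y$ maximizes $h$ in its class, that class contributes at most $2\omega'(y)\lambda([0,h(y)))=2\omega'(y)f(y)$. So $\int W_t\,d\lambda\le2L\max_Bf\omega'$. □

*Proof of Theorem 2.7.* The points of $R$ are kept with their exact masses. Sum Lemma D.4 over the blocks and apply Lemma D.3. For a query of loss $1$, the error is
$$O(\epsilon)+O\big(L^{3r+5}\epsilon^{-2r-3}/\Lambda\big)=O(\epsilon).$$

To bound the size, order a block by non-increasing $\delta$. Then $\tau(y)$ is at least the mass of the prefix ending at $y$, so $\sum_{y\in B}\mu(y)/\tau(y)\le1+\ln N$. Hence
$$\mathbb E|S|\le|R|+\Lambda\nu(P)+\Lambda(1+\ln N)\sum_Bn_B=O(\Lambda L^5\nu(P))=O(\Lambda L^6H_k).$$
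By Markov's inequality, the size exceeds ten times its mean with probability at most $0.1$. The total failure probability is at most $0.02+0.01+0.1$. □

## E ANALYSIS OF ALGORITHM 3

*Proof of Theorem 2.8.* Claim (i) is Theorem C.2 with $U=n\beta$, by Lemma B.2. Claim (iii) holds because $N=O(nk^{r+1}/\epsilon)$ and every step takes expected time polynomial in $N,k,d$ and $L$.

For Claim (ii), let $\mu'$ be the measure built in Step 2. On one segment, $\{h\le t\}$ is a union of at most $k$ intervals, so it splits at most $2k$ pieces. The true and sampled fractions of $\{h>t\}$ therefore differ by at most $2k/m$. Both vanish once $t$ reaches the maximum of $h$ on the segment. By (2), the error on the segment is at most $(2k/m)\max\varphi(h)$. By Lemmas B.1 and B.2, applied to this segment alone, this is at most $2k\beta/m\le\epsilon$ times its loss. So $\mu'$ is always an $(\epsilon,k)$-coreset of $\mu$.

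In particular, $\mu'$ approximates the integral of every $g_{x,C}^r$ with $|C|\le k$. Hence its sensitivities are at most twice those of $\mu$. Fix a set $Z$ that attains $H_k(\mu)$ within a factor of two. Since $\mathbb E\mu'=\mu$, Markov's inequality gives, with probability at least $0.9$,
$$H_k(\mu')\le|Z|+2\int_{\mathbb R^d\setminus Z}q\,d\mu'\le40H_k(\mu),$$
where $q$ refers to $\mu$. Now apply Theorem 2.7 to $\mu'$. The two errors compose to $O(\epsilon)$, which Step 1 absorbs. □

*Proof of Theorem 2.9.* The lower bound is Theorem C.2. For the upper bound, let $\mu'$ be the empirical measure of $N$ independent samples. Unions of $k$ balls have VC-dimension $O(kd\log(2k))$. So for some $N=\mathrm{poly}(U,k,d,1/\epsilon)$, with probability at least $0.99$, the measures $\mu'$ and $\mu$ differ by at most $\epsilon/U$ on every such union (Vapnik & Chervonenkis, 1971). By Lemma B.1, $\varphi(h)\le U\int\varphi(h)\,d\mu$ on the support. By (2), $\mu'$ is then an $(\epsilon,k)$-coreset. The rest of the previous proof applies unchanged. □

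## F ANALYSIS FOR MOTION VECTORS

*Proof of Theorem 3.1(i).* Fix $\eta>0$. Let $A$ be a non-empty measurable subset of the support on which $\eta_k<\eta$.

**Small sets.** Suppose $\operatorname{diam}A\le1/2$. Then $A$ contains at most one integer point $z$, and $\mu(\{z\})\le\eta_k(z)<\eta$. This accounts for the segments of length zero.

Every other segment has length at least $1$. Fix $x\in A$. By Lemma B.2, each such segment that meets $A$ contributes at least $1/(n\beta)$ to every integral defining $\eta_k(x)$. It contributes at most $1/n$ to $\mu(A)$. Hence $\mu(A)\le M_0\eta$, where $M_0=2\beta$.

**Shrinking a set.** Suppose $\mu(A)\ge M\eta$ with $M>M_0$. Choose $x\in A$ and $C$ with $|C|\le k$ and $\int g_{x,C}^r\,d\mu<\eta$. Put $t=(2/M)^{1/r}\le1/2$. By Markov's inequality, $g_{x,C}<t$ on a subset of $A$ of mass at least $M\eta/2$. So for some $c\in C$ the set $A'=\{y\in A:\|y-c\|<t\|x-c\|\}$ satisfies, using (1),
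$$\mu(A')\ge\frac{M\eta}{2k},\qquad\operatorname{diam}A'\le4t\operatorname{diam}A\le(M_0/M)^{1/r}\operatorname{diam}A .$$

**Iteration.** Suppose $\mu\{\eta_k<\eta\}>M_0(2k)^m\eta$ for an integer $m\ge0$. Shrinking $m$ times gives a set of mass greater than $M_0\eta$ and diameter at most $\Delta(2k)^{-m(m+1)/(2r)}$. This diameter must exceed $1/2$, so
$$m\le m^*:=\sqrt{2r\ln(2\Delta)/\ln(2k)} .$$
Therefore $\mu\{\sigma_k>t\}\le M_0(2k)^{m^*+1}/t$ for all $t>0$. Integrate over $t\in[1,n\beta]$ and use $H_k\le k\int\sigma_k\,d\mu$. □

*Proof of Theorem 3.1(ii).* There are at most $\Delta^{O(d)}$ distinct segments. In the stated range, fixed powers of $k$ and of $\log\Delta$ are $\exp(o(\sqrt{\ln k\ln\Delta}))$. The upper bound thus follows from part (i) and Theorem 2.8(ii).

For the lower bound, put
$$m=\big\lfloor\sqrt{2r\ln\Delta/\ln k}-4r\big\rfloor,\qquad b=\lfloor k/m\rfloor .$$
Then $m\to\infty$ and $b=k^{1-o(1)}$. Set $l_0=1$ and $l_i=2b\lceil b^{(i+1)/r}\rceil l_{i-1}$. Take as input the $n=b^m$ integers $\sum_{i<m}a_il_i$ with digits $a_i\in\{0,\dots,b-1\}$, viewed as segments of length zero on a coordinate axis. Their diameter is at most
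$$bl_{m-1}\le k^{m^2/(2r)+4m}\le k^{(m+4r)^2/(2r)}\le\Delta .$$

A *level-$i$ cluster* fixes the digits $a_i,\dots,a_{m-1}$. It has $b^i$ points, and for $i\ge1$ its diameter is at most $bl_{i-1}\le l_i/2$.

Fix an input point $x$. At each level $i$, place a center in each of the $b-1$ clusters that differ from the cluster of $x$ only in digit $i$. This uses $m(b-1)\le k-1$ centers, and these clusters cover all the other points.

At level $0$ these clusters have $g_{x,C}=0$. At level $i\ge1$ they contain fewer than $b^{i+1}$ points in total, each with
$$g_{x,C}\le\frac{bl_{i-1}}{l_i/2}\le b^{-(i+1)/r}.$$
Counting $x$ itself, $\eta_{k-1}(x)\le m/n$. Hence
$$H_k\ge n/m=\exp\big((1-o(1))\sqrt{2r\ln k\ln\Delta}\big),$$
and Theorem 2.8(i) completes the proof. □

## G ANALYSIS FOR CONVEX SHAPES

*Proof of Theorem 4.1(i).* We may assume that the set is not a single point. Let $b$ be its centroid and $s^2=\int\|y-b\|^2\,d\mu$. We use three known facts about uniform measures on convex sets.

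- For a polynomial $p$ of degree at most two with $\int|p|\,d\mu>0$, we have $\mu\{|p|\le t^2\int|p|\,d\mu\}\le c_0t$, with an absolute constant $c_0\ge1$ (Carbery & Wright, 2001).
- $\int\|y-b\|^r\,d\mu=O(s^r)$ (Borell, 1974).
- The set lies within distance $(d+1)s$ of $b$ (Kannan et al., 1995).

For a center $c$, put $s_c^2=\int\|y-c\|^2\,d\mu=s^2+\|c-b\|^2$. Then $\mu\{y:\|y-c\|\le ts_c\}\le c_0t$, and $\|x-c\|\le(1+\|x-b\|/s)s_c$. Take $t=1/(2c_0k)$. By a union bound over the centers, $g_{x,C}\ge t/(1+\|x-b\|/s)$ on at least half of the mass. So
$$\sigma_k(x)\le2(2c_0k)^r\big(1+\|x-b\|/s\big)^r .$$
Thus $\int\sigma_k\,d\mu=O(k^r)$ and $H_k=O(k^{r+1})$. Theorem 2.9 applies with $U=O((kd)^r)$. □

*Proof of Theorem 4.1(ii).* The measure has no atoms, so it suffices to prove $\eta_j(x)=\Theta((j+1)^{-r/\alpha})$ for $x$ in the support.

Let $t\le1/4$. By (1), a ball $\{y:\|y-c\|<t\|x-c\|\}$ that meets the support has radius at most $2t$, and hence mass $O(t^\alpha)$. Take $t$ to be a small constant times $(j+1)^{-1/\alpha}$. Then $g_{x,C}\ge t$ on half of the mass whenever $|C|\le j$. This proves the lower bound on $\eta_j$.

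For the upper bound, let $t\in(0,1)$ and $t_i=t\,2^{i\alpha/(2r)}$ for $i\ge0$. Consider the ring of support points $y$ with $2^{-i-1}<\|y-x\|\le2^{-i}$. If $t_i<1$, place centers on a maximal $t_i2^{-i}$-separated subset of this ring. Comparing masses shows that this subset has $O(t_i^{-\alpha})$ points. Whether or not $t_i<1$, we have $g_{x,C}\le2t_i$ on the ring.

The total number of centers is $O(t^{-\alpha})$, and
$$\int g_{x,C}^r\,d\mu\le\sum_{i\ge0}c_12^{-i\alpha}(2t_i)^r=O(t^r).$$
For large $j$, take $t$ to be a large constant times $j^{-1/\alpha}$. For bounded $j$, use $\eta_j\le1$. □
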